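\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\KL}{\mathcal K}

\title{Agnostic Multiclass Linear Classification\\ in Time Polynomial in the Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
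\maketitle

\begin{abstract}
Agnostic learning asks for a predictor whose risk is within $\eps$ of the best in a reference class, with no assumption on the labels. For halfspaces and Gaussian inputs in dimension $d$, this takes time $d^{\tilde O(1/\eps^2)}$. For linear classifiers with $K$ classes, the exponent in the known algorithms grows polynomially with $K$. We give an algorithm that runs in time $d^{\tilde O(1/\eps^2)}K^{\poly(1/\eps)}$. For every fixed $\eps$ this is polynomial in both $d$ and $K$, and the exponent of $d$ matches the statistical query lower bound for two classes up to logarithmic factors. We prove that, against linear classifiers, the regression error in the Strong Comparison Inequality for Implicit Loss Embeddings can be replaced by polynomially many correlations that can be estimated from data. These are found by a random search, which we analyze with a PAC-Bayes change of measure.
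\end{abstract}

\section{Introduction}

Many prediction problems have a very large set of possible outputs. The basic predictor for such problems is linear: each of the $K$ outputs receives a score that is affine in the input, and the largest score wins.

Consider, for example, matching a photograph to one product in a large catalogue. Some training labels are wrong, and we have no model of how they went wrong. We would still like to predict about as well as the best linear classifier. A number of examples polynomial in $K$ and in the input dimension $d$ is enough for this. Whether polynomial \emph{time} is enough has remained open, even for Gaussian inputs and a fixed accuracy. There are two difficulties:
\begin{enumerate}
\item The decision regions can be small and thin. Their indicators then have no low-degree polynomial approximation, which is the tool that solves the binary problem.
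\item One can learn a separator for each pair of classes, but a single corrupted example affects many pairs. The known guarantees for this approach lose a factor that grows with $K$.
\end{enumerate}
In this work, we overcome both difficulties.

\paragraph{Agnostic learning.}
Let $\opt$ be the smallest risk of a linear classifier. Our target is risk $\opt+\eps$. This is more demanding than $O(\opt)+\eps$, and the difference matters when there are many classes: the best classifier may then be wrong half of the time, in which case a factor of two gives no guarantee.

\paragraph{Comparison inequalities.}
In the Implicit Loss Embedding (ILE) framework of \citet{crr}, one estimates the conditional mean $g^*$ of an embedded label by a regressor $g$, and then decodes $g$. \citet{cgps} keep the resulting comparison inequality at the first power of the residual $g^*-g$. They treat $g^*$ as the target of an \emph{augmented} regression problem, which they analyze with Gaussian priors and posteriors over linear regressors. Their bound cannot be evaluated, because $g^*$ is unknown. However, a first-power bound is a supremum of linear functionals of the residual, and each of these can be estimated from labels. We show that few of them are needed to compete with linear classifiers. Our analysis of the procedure that finds them also uses a Gaussian prior and posterior.

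\paragraph{Prior work.}
Polynomial $L_1$ regression learns halfspaces under the Gaussian distribution to risk $\opt+\eps$ in polynomial time for each fixed $\eps$ \citep{kkms}. It extends to classes of bounded Gaussian surface area \citep{kos}, with a degree that is essentially the square of the surface area divided by $\eps^2$ \citep{psw}. Statistical query (SQ) algorithms need complexity $d^{\Omega(1/\eps^2)}$ already for halfspaces \citep{dkpz}.

With $K$ classes the surface area can be of order $K$. To our knowledge, the best running time known for risk $\opt+\eps$ is that of polynomial regression, $d^{\poly(K/\eps)}$ \citep[Table 1]{dikz}. Likewise, the proper learner of \citet{tv} for functions of $K$ halfspaces has exponent $\tilde O(K^2/\eps^2)$. Faster algorithms have weaker guarantees. \citet{dikz} obtain $O(\opt)+\eps$ in time $\poly(d)2^{\poly(K/\eps)}$. In fully polynomial time, \citet{dim} obtain $\tilde O(K^{3/2}\sqrt{\opt})+\eps$, and \citet{dkm} obtain $\tilde O(K\opt)+\eps$ under log-concave inputs.

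Our proof borrows several ideas. Updating a predictor until it passes a family of tests is the regularity or multiaccuracy method \citep{ttv,hkrr}; see \citet{ghkrw} and \citet{imit} for its links with loss minimization. The use of moment matching together with polynomial majorants follows \citet{bazzi} and \citet{gkk}. Reweighting by Gaussian functions is a standard form of localization \citep{dks}, and \citet{dikm} study Gaussian partitioning for multi-index models. Our decomposition of a measure is in the spirit of \citet{eldan18,eldan20} and of the Forster decomposition of \citet{dkt}. \citet{dkktz} find relevant directions from gradients of a smoothed function, using label queries. We only query functions that the learner has built itself.

\paragraph{Contributions.}
\begin{itemize}
\item We give an algorithm with risk $\opt+\eps$ and running time $d^{\tilde O(1/\eps^2)}K^{\poly(1/\eps)}$ under Gaussian inputs (Theorem~\ref{thm:main}). It needs no margin, balance or noise assumption. It also handles unknown input distributions of bounded density with respect to the Gaussian.
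\item We prove a comparison inequality whose right-hand side can be estimated from data (Theorem~\ref{thm:comp}). Its proof compares the true label with about $1/\eps$ decoy labels drawn from the current regressor. This is what removes $K$ from the polynomial degree.
\item We show how to split a bounded density, in polynomial time, into pieces on which low-degree moments control the mass of polyhedra (Theorem~\ref{thm:decomp}).
\end{itemize}

Section~\ref{sec:setting} states the problem and the main result. Section~\ref{sec:major} constructs polynomial majorants, and Section~\ref{sec:search} gives the decomposition. We prove the comparison inequality in Section~\ref{sec:comp}, derive the algorithm from it in Section~\ref{sec:alg}, and discuss the result in Section~\ref{sec:disc}.

\section{Agnostic learning with loss embeddings}\label{sec:setting}

We now state the learning problem and relate it to the ILE framework.

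\subsection{Linear classifiers \& excess risk}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. The output space is $[K]=\{1,\dots,K\}$ with $K\ge2$, and the label space $\mathcal Y$ is arbitrary. Put $\mathcal S=\{u\in\R_+^K:\norm u_1\le1\}$. We consider losses with an embedding of the form
\[
\Delta(z,y)=1-\ip{e_z,\varphi(y)},\qquad \varphi:\mathcal Y\to\mathcal S\ \text{known}.
\]

\begin{example}
The $0$--$1$ loss has $\mathcal Y=[K]$ and $\varphi(y)=e_y$. If $y\in\{0,1\}^K\setminus\{0\}$ marks the relevant outputs, then $\varphi(y)=y/\norm y_1$ gives one minus the recall of the predicted output.
\end{example}

For a distribution $\rho$ on $\R^d\times\mathcal Y$, the risk of a predictor is $\mathcal E(f)=\E_\rho\Delta(f(x),y)$. A \emph{linear classifier} is a map $f(x)=\arg\max_z(\ip{v_z,x}+c_z)$, with ties broken by the smallest index. We write $\opt$ for the infimum of $\mathcal E$ over linear classifiers.

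\begin{problem}[Agnostic multiclass linear classification]\label{pb}
We are given $\eps\in(0,1/2)$, $M\ge1$, and iid samples from a distribution $\rho$ whose input marginal satisfies $\rho_{\mathcal X}\le M\gamma$. The goal is to output an efficiently computable $\hat f:\R^d\to[K]$ with $\mathcal E(\hat f)\le\opt+\eps$.
\end{problem}

The case of main interest is $M=1$, that is, Gaussian inputs. We count real arithmetic operations, evaluations of elementary functions and Gaussian draws at unit cost. The notation $\tilde O$ hides powers of $\log(1/\eps)$ only.

\begin{theorem}[Main result]\label{thm:main}
There is an algorithm that solves Problem~\ref{pb} with probability at least $9/10$, using $(dKM)^{\tilde O(1/\eps^2)}$ samples and time
\[
d^{\tilde O(1/\eps^2)}\,(KM)^{\poly(1/\eps)}.
\]
\end{theorem}

The confidence can be raised by repetition and validation. The following example shows that the theorem cannot come from a better polynomial approximation of the classifier.

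\begin{example}
Let $K$ be even, and let $f$ cut the first coordinate into $K$ consecutive intervals of mass $1/K$. This is a linear classifier. Suppose that polynomials $p_z$ of degree at most $D$ satisfy $\sum_z\E_\gamma|p_z-\one\{f=z\}|\le1/8$, and let $p=\sum_{z\text{ odd}}p_z$. Group the intervals into $K/2$ adjacent pairs. On a line parallel to the first axis, $p-1/2$ changes sign within at most $D$ pairs. In each other pair, $p$ has error at least $1/2$ on a whole interval. Hence $(K/2-D)/(2K)\le1/8$, that is, $D\ge K/4$.
\end{example}

\subsection{The augmented problem}

We take as regression target
\[
g^*(x)=\frac1M\,\frac{d\rho_{\mathcal X}}{d\gamma}(x)\,\E[\varphi(y)\mid x]\ \in\ \mathcal S .
\]
For $M=1$ this is the conditional mean embedding. For every predictor $f$ and every $\tau\in L^2(\gamma;\R^K)$,
\begin{equation}\label{eq:linear}
\mathcal E(f)=1-M\,\E_\gamma\, g^*_{f(x)}(x),\qquad
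\E_\gamma\ip{\tau,g^*}=\frac1M\E_\rho\ip{\tau(x),\varphi(y)},\qquad
\E_\gamma\norm{g^*}_1\le\frac1M .
\end{equation}
A regressor $g$ is decoded by $\dec(u)=\arg\max_zu_z$. For $M=1$, the Strong Comparison Inequality of \citet{cgps}, which they extract from a proof of \citet{crr}, reads
\begin{equation}\label{eq:strong}
\mathcal E(\dec\circ g)-\mathcal E(\dec\circ g^*)\le2\,\E_\gamma\norm{g^*-g}
=2\sup_{\norm{\tau(\cdot)}\le1}\E_\gamma\ip{\tau,g^*-g}.
\end{equation}
We call $\tau$ a \emph{test}. By \eqref{eq:linear}, the value of any one test can be estimated. The supremum cannot be made small without assumptions on $g^*$. We will replace the Bayes risk on the left by $\opt$, and the supremum by a maximum over a short list of tests computed from $g$.

\section{Polynomial majorants for spread distributions}\label{sec:major}

In this section, we identify a class of distributions under which low-degree moments control the mass of every polyhedron with few facets.

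\paragraph{Notation.}
It suffices to reach risk $\opt+O(\eps)$ for $\eps$ below an absolute constant. We set
\[
k=\lceil1/\eps\rceil,\quad s=\frac{\eps}{\log(1/\eps)},\quad \bar s=\sqrt{1-s^2},\quad
\Lambda_0=\frac k2\log(1+s^{-2}),\quad \eta=\frac{16}{\Lambda_0},\quad \varsigma^2=\frac{1+s^2}{1-\eta}.
\]
For small $\eps$ we have $\Lambda_0\ge k\geq 2$ and $\eta\le1/k$, so that $(1-\eta)^{-k/2}\le2$. We assume $d\ge k$, and remove this assumption in Section~\ref{sec:alg}. The letter $D$ denotes an integer that is a large enough constant multiple of $\eps^{-2}\log^3(1/\eps)$.

The letter $G$ always denotes a standard Gaussian vector, independent of everything else. A \emph{$k$-polyhedron} is an intersection of at most $k$ closed halfspaces. For $r\ge0$, we write $\nu_r=r\gamma/\E_\gamma r$. The Kullback--Leibler divergence is denoted by $\KL$. All constants in $O(\cdot)$ are absolute.

\subsection{Standard tools}

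We use the change of measure inequality on which PAC-Bayes bounds rest:
\begin{equation}\label{eq:dv}
\E_{\mathcal Q}u\le\KL(\mathcal Q,\mathcal P)+\log\E_{\mathcal P}e^u .
\end{equation}
Let $0<w\le1$, $\mathcal Q=w\mathcal P/\E_{\mathcal P}w$ and $\ell=\log(1/\E_{\mathcal P}w)$. Then $0\le\KL(\mathcal Q,\mathcal P)=\ell-\E_{\mathcal Q}\log(1/w)$, and therefore
\begin{equation}\label{eq:tilt}
\KL(\mathcal Q,\mathcal P)\le\ell,\qquad \E_{\mathcal Q}\log(1/w)\le\ell .
\end{equation}
Nazarov's inequality \citep{naz,cck} states that for unit vectors $v_1,\dots,v_k$, reals $\theta_i$ and $h>0$,
\begin{equation}\label{eq:naz}
\Prob(\forall i,\ \ip{v_i,G}\le\theta_i+h)-\Prob(\forall i,\ \ip{v_i,G}\le\theta_i)\le h\bigl(\sqrt{2\log k}+2\bigr).
\end{equation}
We also use two facts from Gaussian analysis \citep[Ch.~11]{od}. First, the Ornstein--Uhlenbeck operator $u\mapsto\E u(r\,\cdot+\sqrt{1-r^2}\,G)$ is self-adjoint on $L^2(\gamma)$ and multiplies the orthonormal Hermite polynomials of degree $j$ by $r^j$. Second, a polynomial of degree at most $D$ satisfies $\norm p_{L^4(\gamma)}\le3^{D/2}\norm p_{L^2(\gamma)}$. By H\"older's inequality, this gives
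\begin{equation}\label{eq:hyper}
\norm p_{L^2(\gamma)}\le3^D\norm p_{L^1(\gamma)}.
\end{equation}

\subsection{Majorants}

\begin{definition}[Spread distribution]
A distribution $\nu$ on $\R^d$ is \emph{spread} if, for every $W\in\R^{k\times d}$ with orthonormal rows, the law of $\bar sWx+\sqrt2\,sG$ with $x\sim\nu$ is at most $4e^{16}\,\mathcal N(0,\varsigma^2I_k)$ as a measure.
\end{definition}

\begin{prop}[Majorants under a spread distribution]\label{prop:major}
Let $\nu$ be spread and let $C$ be a $k$-polyhedron. There is a polynomial $p\ge\one_C$ of degree at most $D$ such that $\E_\nu p\le\nu(C)+O(\eps)$ and $\norm p_{L^2(\gamma)}=O(3^D)$.
\end{prop}

We first treat the Gaussian measure. A majorant of degree $\poly(k/\eps)$, as in \citet{dkn} or \citet{ksv}, would already give Theorem~\ref{thm:main} with $d^{\poly(1/\eps)}$. To reach the exponent $\tilde O(1/\eps^2)$, we combine the band-limited mollifiers of \citet{dkn} with the decomposition by first violated constraint of \citet{bazzi} and \citet{raz}.

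\begin{lemma}\label{lem:gauss}
For every $k$-polyhedron $C$, in any dimension, there is a polynomial $p\ge\one_C$ of degree at most $D$ with $\E_\gamma p\le\gamma(C)+O(\eps)$.
\end{lemma}

\begin{proof}
Write $C=\{\forall i,\ u_i\le\theta_i\}$, where $u_i=\ip{v_i,x}$ and $\norm{v_i}=1$. Let $\kappa=\eps/\sqrt{\log k}$ and $m=\lceil4\log_2(1/\eps)\rceil$.

\emph{One constraint.} Let $Y$ have density proportional to $(\sin y/y)^{2m}$. The integral of this function is at least $2(4/5)^{2m}$ over $[-1,1]$ and at most $2\cdot2^{-2m}$ over $|y|>2$. Hence $\Prob(|Y|>2)\le2^{-m}\le\eps^4$. The function $\Psi(u)=\Prob(u+\kappa Y/4\le\theta_i+\kappa/2)$ is therefore at least $1/2$ for $u\le\theta_i$, and at most $\eps^4$ for $u>\theta_i+\kappa$.

The Fourier transform of $\Psi'$ is bounded by $1$ and supported in $[-\Omega,\Omega]$, where $\Omega=8m/\kappa$. Thus $|\Psi^{(j)}|\le\Omega^j$ for all $j\ge1$. Take the least even $j\ge8e\Omega^2$. Since $u^j\le(2j/e)^{j/2}e^{u^2/4}$ and $j!\ge(j/e)^j$, we have $(\Omega u)^j/j!\le2^{-j}e^{u^2/4}$. Let $\Psi_j$ be the Taylor polynomial of $\Psi$ at $0$ of degree $j-1$, and put $U_i(u)=2\Psi_j(u)+2(\Omega u)^j/j!$. Taylor's theorem gives $2\Psi\le U_i\le2\Psi+4(\Omega u)^j/j!$, so
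\begin{equation}\label{eq:U}
\one\{u\le\theta_i\}\le U_i(u)\le2\cdot\one\{u\le\theta_i+\kappa\}+3\eps^4e^{u^2/4}.
\end{equation}

\emph{The first violated constraint.} Let
\[
R_i=\{u_i>\theta_i+2\kappa\}\cap\{\forall l<i,\ u_l\le\theta_l+2\kappa\},\qquad F_i(x)=\Prob(x+\sigma_0G\in R_i),
\]
where $\sigma_0=\kappa/\sqrt{8\log(1/\eps)}$. By the Gaussian tail bound, $F_i\le\eps^4$ on $\{u_i\le\theta_i+\kappa\}$. Similarly, $F_0=1-\sum_iF_i$ takes values in $[0,1]$ and is at most $\eps^4$ wherever some $u_i>\theta_i+3\kappa$. By \eqref{eq:naz}, $\E_\gamma F_0^2\le\gamma(C)+O(\eps)$.

The measure $\mathcal N(0,I+v_iv_i^\top)$ has density $2^{-1/2}e^{u_i^2/4}$ with respect to $\gamma$. In coordinates that make it standard, the noise $\sigma_0G$ has covariance at least $\sigma_0^2I/2$. In these coordinates, $F_i$ is thus the image of a $[0,1]$-valued function under the Ornstein--Uhlenbeck operator with $r=(1+\sigma_0^2/2)^{-1/2}$. Truncating its Hermite expansion at degree $O(\sigma_0^{-2}\log(1/\eps))$ gives a polynomial $q_i$ with
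\begin{equation}\label{eq:q}
\E_\gamma\bigl[(q_i-F_i)^2e^{u_i^2/4}\bigr]\le\eps^8 .
\end{equation}

\emph{The majorant.} Define
\[
p=(1+\eps)\Bigl(1-\sum_iq_i\Bigr)^2+(1+1/\eps)\,k\sum_iq_i^2\,U_i(u_i).
\]
This polynomial is nonnegative and has degree at most $D$. On $C$, each $U_i(u_i)\ge1$. With $q=\sum_iq_i$, Cauchy--Schwarz then gives $p\ge(1+\eps)(1-q)^2+(1+1/\eps)q^2\ge1$.

By \eqref{eq:q}, $\E_\gamma(1-q)^2\le(\norm{F_0}_{L^2(\gamma)}+k\eps^4)^2\le\gamma(C)+O(\eps)$. By \eqref{eq:U}, we have $U_i(u_i)\le5e^{u_i^2/4}$ and $F_i^2U_i(u_i)\le2\eps^8+3\eps^4e^{u_i^2/4}$. Using $q_i^2\le2F_i^2+2(q_i-F_i)^2$ and \eqref{eq:q}, we get $\E_\gamma q_i^2U_i(u_i)=O(\eps^4)$. The second term of $p$ therefore has mean $O(k^2\eps^3)=O(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:major}]
Write $C=\{\forall i,\ \ip{v_i,Wx}\le\theta_i\}$, with unit vectors $v_i\in\R^k$ and a matrix $W$ with $k$ orthonormal rows. Put
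\[
Y=\bar sWx+\sqrt2\,sG,\qquad h=2s\sqrt{\log(k/\eps)},\qquad C_\pm=\{u\in\R^k:\forall i,\ \ip{v_i,u}\le\bar s\theta_i\pm h\}.
\]
If $x\in C$, then $Y\in C_+$ with probability at least $1-\eps$. If $x\notin C$, then $Y\in C_-$ with probability at most $\eps$.

Let $\gamma'=\mathcal N(0,\varsigma^2I_k)$. By \eqref{eq:naz}, $\gamma'(C_+\setminus C_-)=O(\eps)$. After rescaling, Lemma~\ref{lem:gauss} thus gives $p_0\ge\one_{C_+}$ with $\E_{\gamma'}(p_0-\one_{C_-})=O(\eps)$. Define $p(x)=\E_Gp_0(Y)/(1-\eps)$. This polynomial has degree at most $D$, and $p\ge\one_C$. Since $p_0-\one_{C_-}\ge0$ and $\nu$ is spread, for $x\sim\nu$ we have
\[
(1-\eps)\E_\nu p\le\Prob(Y\in C_-)+4e^{16}\,\E_{\gamma'}(p_0-\one_{C_-})\le\nu(C)+O(\eps).
\]
For $x\sim\gamma$, the law of $Y$ is $\mathcal N(0,(1+s^2)I_k)\le2\gamma'$. Hence $\E_\gamma p=O(1)$, and \eqref{eq:hyper} bounds the $L^2$ norm.
\end{proof}

\section{A PAC-Bayes search for spread pieces}\label{sec:search}

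In this section, we split an arbitrary bounded function into pieces that are spread after an affine change of coordinates. No data are involved. We only need to evaluate the function.

\begin{definition}[Window]
A \emph{window} is a function $w=e^{-q}$, where $q$ is a nonnegative polynomial of degree at most two. Its mass is $Z(w)=\E_\gamma w$.
\end{definition}

Windows are closed under products, affine substitutions and Gaussian averaging. For a window $w$, the measure $\nu_w$ is a nondegenerate Gaussian. We write $\xi_w$ for an affine bijection that maps $\nu_w$ to $\gamma$. Both $Z(w)$ and $\xi_w$ are computed by linear algebra.

Fix $\zeta\in(0,1/2]$. We call a procedure \emph{efficient} if it uses $\poly(d)\,\zeta^{-\poly(1/\eps)}$ operations and function evaluations. ``With high probability'' means that the failure probability can be made as small as we like, at a cost logarithmic in its inverse.

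\begin{theorem}[Decomposition]\label{thm:decomp}
Given $b:\R^d\to[0,1]$, an efficient procedure computes windows $w_1,\dots,w_J$, with $J\le\zeta^{-1-4/\eta}$, such that the following holds with high probability. Define the partition of unity
\[
\chi_j=w_j\prod_{i<j}(1-w_i)\quad(1\le j\le J),\qquad \chi_0=\prod_{i\le J}(1-w_i).
\]
Then $\E_\gamma b\chi_0\le2\zeta$, and for each $j\ge1$ the image of $\nu_{b\chi_j}$ under $\xi_{w_j}$ is spread.
\end{theorem}

The proof is a density increment argument. We call a window $w$ \emph{improving} for $r$ if
\[
\E_{\nu_w}r\ge2\,Z(w)^{-\eta/4}\,\E_\gamma r .
\]
The main work is to find such a window without searching over all directions of $\R^d$.

\subsection{Finding one window}

\begin{prop}[Window search]\label{prop:search}
Given $r:\R^d\to[0,1]$ with $\E_\gamma r\ge\zeta$, an efficient procedure, with high probability, either returns a window that is improving for $r$ or correctly reports that $\nu_r$ is spread.
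\end{prop}

\begin{proof}
Let $Tu(x)=\E u(\bar sx+sG)$, and put
\[
L=\log(2/\zeta),\qquad \tilde r=(r+\zeta)/2,\qquad F=T\tilde r,\qquad \mu=\nu_F,\qquad S=\nabla\log F .
\]
Then $e^{-L}\le F\le1$ and $\mu\le e^L\gamma$. Moreover, $\mu$ is the law of $\bar sx+sG$ for $x\sim\nu_{\tilde r}$, so it can be sampled by rejection. Gaussian integration by parts gives
\begin{equation}\label{eq:score}
S(x)=\frac{\bar s}{s}\cdot\frac{\E[\tilde r(\bar sx+sG)\,G]}{\E[\tilde r(\bar sx+sG)]}.
\end{equation}
The last fraction is the mean $v$ of a distribution whose density with respect to $\gamma$ is at most $e^L$. Applying \eqref{eq:dv} to $\ip{v,\cdot}$ gives $\norm v^2\le L+\norm v^2/2$. Hence $\norm S\le\Gamma:=\sqrt{2L}/s$. We set
\[
\delta=\eta s/16,\qquad N=\lceil16k\Gamma^2/\delta^2\rceil,\qquad \sigma=\eta/36 .
\]
The procedure repeats the following trial.
\begin{enumerate}
\item Draw $n$ uniformly from $\{0,\dots,N\}$, and draw $x_1,\dots,x_n$ independently from $\mu$.
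\item Compute independent Monte Carlo estimates $\hat S_i$ from \eqref{eq:score}, each within $\delta/2$ of $S(x_i)$ with conditional probability at least $1/2$. This takes $\poly(d,1/\zeta,1/\eps)$ evaluations. Let $V$ be the span of the estimates.
\item Let $x_V$ be the coordinates of the projection of $x$ in an orthonormal basis of $V$, and let $X(x)=(x_V/\sqrt N,1)$. Draw a $k\times(\dim V+1)$ matrix $B$ from the prior $\mathcal P$ with iid $\mathcal N(0,\sigma^2)$ entries.
\item Propose the window $Tw_B$, where $w_B(x)=\exp(-\norm{BX(x)}^2/2)$.
\end{enumerate}
Suppose that $\nu_r$ is not spread. We show that a trial succeeds with probability at least $\zeta^{\poly(1/\eps)}$.

\medskip\noindent\emph{Step 1: some window is overweight.}
For $W\in\R^{k\times d}$ with orthonormal rows and $\alpha\in\R^k$, let $\omega(x)=\exp(-\norm{Wx-\alpha}^2/(2s^2))$. Then $Z(\omega)=e^{-\Lambda}$, where
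\[
\Lambda=\Lambda_0+\frac{\norm\alpha^2}{2(1+s^2)}.
\]
For $x\sim\nu_{\tilde r}$, the density of $\bar sWx+\sqrt2\,sG$ at $\alpha$ is $(2\pi s^2)^{-k/2}\E_\mu\omega$. If $\E_\mu\omega\le e^{-(1-\eta)\Lambda}$, this is at most $e^{16}(1-\eta)^{-k/2}\le2e^{16}$ times the density of $\mathcal N(0,\varsigma^2I_k)$ at $\alpha$. Also $\nu_r\le2\nu_{\tilde r}$, because $\E_\gamma r\ge\zeta$. Since $\nu_r$ is not spread, we can therefore fix $W$ and $\alpha$ such that
\begin{equation}\label{eq:viol}
\E_\mu\omega>e^{-(1-\eta)\Lambda}.
\end{equation}
From $\mu\le e^L\gamma$ we get $\eta\Lambda\le L$. We record that
\[
\eta\Lambda\ge16,\qquad k\le\Lambda,\qquad L+\Lambda\le N,\qquad \norm\alpha^2\le4N .
\]

\medskip\noindent\emph{Step 2: the sampled subspace explains the score along $W$.}
Let $\Pi$ be the orthogonal projector onto $V^\perp$. Call $V$ \emph{good} if
\[
\mu(\norm{W\Pi S}\ge\lambda)\le e^{-\lambda^2/\delta^2}\qquad\text{for all }\lambda\ge\delta .
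\]
Consider the potential $\Phi(V)=16\Gamma^2\delta^{-2}\norm{W\Pi}_F^2$. It is nonnegative, and $\Phi(\{0\})\le N$. Suppose that $V$ is not good, with witness $\lambda$. With probability at least $\frac12e^{-\lambda^2/\delta^2}\ge e^{-2\lambda^2/\delta^2}$, the next estimate satisfies $\norm{W\Pi\hat S}\ge\lambda/2$ and $\norm{\hat S}\le2\Gamma$. The new basis vector $v=\Pi\hat S/\norm{\Pi\hat S}$ then has $\norm{Wv}\ge\lambda/(4\Gamma)$, so $\Phi$ drops by at least $\lambda^2/\delta^2\ge1$.

By induction on $\lfloor\Phi(V)\rfloor$, the process started at $V$ visits a good subspace within $\lfloor\Phi(V)\rfloor$ steps with probability at least $e^{-2\Phi(V)}$. Hence the subspace of a trial is good with probability at least $e^{-2N}/(N+1)$. From now on we fix a good $V$. Integrating its tail bound gives
\begin{equation}\label{eq:mgf}
\E_\mu\exp\bigl(\norm{W\Pi S}^2/(2\delta^2)\bigr)\le\sqrt e+\int_{\sqrt e}^\infty u^{-2}\,du\le e .
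\end{equation}

\medskip\noindent\emph{Step 3: averaging over $V^\perp$ keeps the window overweight.}
For $t\in[0,\infty]$, let
\[
x_t=x-\Pi x+\Pi\bigl(e^{-t}x+\sqrt{1-e^{-2t}}\,G\bigr),\qquad
\omega_t(x)=\E_G\,\omega(x_t),\qquad \ell_t=-\log\E_\mu\omega_t .
\]
This is the Ornstein--Uhlenbeck semigroup in the variables of $V^\perp$. It preserves $Z(\omega_t)=e^{-\Lambda}$, and integration by parts gives $\frac d{dt}\E_\mu\omega_t=-\E_\mu\ip{\Pi S,\nabla\omega_t}$. We have
\[
\Pi\nabla\omega_t(x)=-e^{-t}s^{-2}\,\Pi W^\top\E_G\bigl[(Wx_t-\alpha)\,\omega(x_t)\bigr].
\]
Now $\norm{Wx_t-\alpha}=s\sqrt{2\log(1/\omega(x_t))}$, and $u\mapsto u\sqrt{\log(1/u)}$ is concave on $(0,1]$. Jensen's inequality gives
\[
|\ip{\Pi S,\nabla\omega_t}|\le e^{-t}s^{-1}\norm{W\Pi S}\,\omega_t\sqrt{2\log(1/\omega_t)} .
\]
Let $\mu_t=\omega_t\mu/\E_\mu\omega_t$. By \eqref{eq:tilt}, $\E_{\mu_t}\log(1/\omega_t)\le\ell_t$. By \eqref{eq:dv}, \eqref{eq:tilt} and \eqref{eq:mgf}, $\E_{\mu_t}\norm{W\Pi S}^2\le2\delta^2(\ell_t+1)$. Cauchy--Schwarz then yields
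\[
\Bigl|\frac{d\ell_t}{dt}\Bigr|\le\frac{2\delta}{s}\,e^{-t}(\ell_t+1)=\frac\eta8\,e^{-t}(\ell_t+1).
\]
Thus $\ell_\infty+1\le e^{\eta/8}(\ell_0+1)$. By \eqref{eq:viol}, $\ell_0\le(1-\eta)\Lambda\le\Lambda-1$. Since $e^{\eta/8}-1\le\eta/4$, we obtain $\ell_\infty\le(1-3\eta/4)\Lambda$.

Define the gain of a window by
\[
\mathcal G(w)=\log\E_\mu w-(1-\eta/4)\log Z(w).
\]
We have shown that $\mathcal G(\omega_\infty)\ge\eta\Lambda/2$. Computing the Gaussian integral gives $\omega_\infty=c\,\bar w$ with $0<c\le1$, where
\[
\bar w(x)=\exp\Bigl(-\tfrac12\norm{(s^2I+W\Pi W^\top)^{-1/2}\bigl(W(I-\Pi)x-\alpha\bigr)}^2\Bigr).
\]
Hence $\bar w=w_{\bar B}$ for a matrix with $\norm{\bar B}_F^2\le(kN+\norm\alpha^2)/s^2\le(k+4)N/s^2$. Dividing a window by $c$ does not decrease its gain, so
\begin{equation}\label{eq:wbar}
\mathcal G(\bar w)\ge\eta\Lambda/2,\qquad \E_\mu\bar w\ge e^{-\Lambda},\qquad Z(\bar w)\ge e^{-\Lambda}.
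\end{equation}

\medskip\noindent\emph{Step 4: from the posterior to the prior.}
Let the posterior $\mathcal Q$ be the law of $B=\bar B+\sigma\Xi$, where $\Xi$ has iid standard Gaussian entries. Put $\bar\mu=\bar w\mu/\E_\mu\bar w$, so that $\bar\mu\le e^{L+\Lambda}\gamma\le e^N\gamma$. Since $\dim V\le N$, we have $\E_\gamma e^{\norm{x_V}^2/4}\le e^{N/2}$. Markov's inequality and \eqref{eq:dv} give, respectively,
\[
\gamma(\norm X^2>7)\le e^{-N}\le Z(\bar w),\qquad \E_{\bar\mu}\norm X^2\le7 .
\]

We first bound $\E_\mu w_B$ from below. By Markov's inequality, with $\mathcal Q$-probability at least $3/4$ we have $\E_{\bar\mu}\norm{\Xi X}^2\le28k\le28\Lambda$. Also $\E_{\bar\mu}\norm{\bar BX}^2\le2\Lambda$, by \eqref{eq:tilt} and \eqref{eq:wbar}. On this event, the Jensen and Cauchy--Schwarz inequalities give
\[
\log\frac{\E_\mu w_B}{\E_\mu\bar w}\ge-\E_{\bar\mu}\Bigl[\sigma\ip{\bar BX,\Xi X}+\frac{\sigma^2}2\norm{\Xi X}^2\Bigr]
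\ge-\bigl(\sqrt{56}\,\sigma+14\sigma^2\bigr)\Lambda\ge-8\sigma\Lambda .
\]

Next we bound $Z(w_B)$ from above. For fixed $x$, the vector $\Xi X$ has law $\mathcal N(0,\norm X^2I_k)$, so $\E_{\mathcal Q}w_B(x)\le\bar w(x)^{1/(1+\sigma^2\norm X^2)}$. Splitting on the event $\norm X^2\le7$ and using Jensen's inequality,
\[
\E_{\mathcal Q}Z(w_B)\le Z(\bar w)^{1/(1+7\sigma^2)}+Z(\bar w)\le2e^{7\sigma^2\Lambda}Z(\bar w).
\]
Hence $Z(w_B)\le8e^{7\sigma^2\Lambda}Z(\bar w)$ with $\mathcal Q$-probability at least $3/4$.

When both bounds hold,
\[
\mathcal G(w_B)\ge\eta\Lambda/2-9\sigma\Lambda-\log8=\eta\Lambda/4-\log8\ge\log4 .
\]
The event $\mathcal A=\{\mathcal G(w_B)\ge\log4\}$ therefore has $\mathcal Q(\mathcal A)\ge1/2$. Applying \eqref{eq:dv} to $\one_{\mathcal A}\log(1/\mathcal P(\mathcal A))$ gives
\[
\mathcal P(\mathcal A)\ge\tfrac14e^{-2\KL(\mathcal Q,\mathcal P)},\qquad
\KL(\mathcal Q,\mathcal P)=\frac{\norm{\bar B}_F^2}{2\sigma^2}\le\frac{(k+4)N}{2s^2\sigma^2}=L\cdot\tilde O(\eps^{-12}).
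\]
This divergence is linear in $L$, and so is $N$. Together with Step 2, a trial has $\mathcal G(w_B)\ge\log4$ with probability at least $\zeta^{\poly(1/\eps)}$.

\medskip\noindent\emph{Step 5: recognizing a success.}
Suppose that $\mathcal G(w_B)\ge\log4$, and let $w=Tw_B$. Since $T$ is self-adjoint, $Z(w)=Z(w_B)$ and $\E_\gamma\tilde rw\ge4Z(w)^{1-\eta/4}\E_\gamma\tilde r$. That is,
\[
\E_\gamma rw+\zeta Z(w)\ge4Z(w)^{1-\eta/4}(\E_\gamma r+\zeta).
\]
As $Z(w)\le1$, it follows that $\E_{\nu_w}r\ge4Z(w)^{-\eta/4}\E_\gamma r$.

For every proposal $w$, the procedure estimates $\E_{\nu_w}r$ and $\E_\gamma r$ to within $\zeta/10$, by sampling from the two Gaussians. It accepts $w$ if the ratio of the estimates is at least $3Z(w)^{-\eta/4}$. Since $\E_\gamma r\ge\zeta$, every success is accepted, and every accepted window is improving. If nothing is accepted in $\zeta^{-\poly(1/\eps)}$ trials, the procedure reports that $\nu_r$ is spread.
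\end{proof}

\subsection{Iterating the search}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Suppose that $w_1,\dots,w_{j-1}$ have been found, and let $r=b\prod_{i<j}(1-w_i)$. Estimate $\E_\gamma r$ to within $\zeta/2$. If the estimate is at most $3\zeta/2$, stop; then $\E_\gamma b\chi_0\le2\zeta$. Otherwise $\E_\gamma r\ge\zeta$.

Start from $w=1$ and apply Proposition~\ref{prop:search} to $r\circ\xi_w^{-1}$, whose Gaussian mean is $\E_{\nu_w}r$. If it returns $w'$, replace $w$ by $w\cdot(w'\circ\xi_w)$ and repeat. This multiplies $Z(w)$ by $Z(w')$, and multiplies $\E_{\nu_w}r$ by at least $2Z(w')^{-\eta/4}$. After $n$ replacements,
\[
1\ge\E_{\nu_w}r\ge2^nZ(w)^{-\eta/4}\zeta .
\]
Hence $n\le\log_2(1/\zeta)$ and $Z(w)\ge\zeta^{4/\eta}$.

When the search reports a spread distribution, set $w_j=w$. That distribution is $\nu_{r\circ\xi_w^{-1}}$, which is the image of $\nu_{rw}=\nu_{b\chi_j}$ under $\xi_w$. The piece has mass $\E_\gamma rw=Z(w)\E_{\nu_w}r\ge\zeta^{1+4/\eta}$. The masses of the pieces sum to at most $1$, which bounds $J$.
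\end{proof}

\section{A comparison inequality with few tests}\label{sec:comp}

We now combine the two previous sections into the announced form of \eqref{eq:strong}.

\begin{theorem}[Tested Comparison Inequality]\label{thm:comp}
There is a number $R=(dKM)^{O(D)}$ with the following property. Given $g:\R^d\to\mathcal S$, one can construct a family $\mathcal T(g)$ of at most $R$ tests, each with $\E_\gamma\norm\tau^2\le1$, such that with high probability, for every $\rho$ with $\rho_{\mathcal X}\le M\gamma$,
\[
\mathcal E(\dec\circ g)-\opt\le O(\eps)+R\max_{\tau\in\mathcal T(g)}\bigl|\E_\gamma\ip{\tau,g^*-g}\bigr| .
\]
The construction uses no data, and takes $d^{O(D)}(KM)^{\poly(1/\eps)}$ operations and evaluations of $g$. Each value $\tau(x)$ can be computed from $x$ and $g(x)$ in time $\poly(R)$.
\end{theorem}

A decision region of a linear classifier can have $K-1$ facets. We relax the event that a label beats all the others to the event that it beats $k$ random decoys. The next lemma bounds the cost of this relaxation when the label and the decoys have the same law.

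\begin{lemma}[Decoys]\label{lem:decoy}
Let $\succeq$ be a total order on $[K]$, and let $z_0,\dots,z_k$ be iid with law $\pi$. Then
\[
\Prob(\forall i,\ z_0\succeq z_i)\le\max_z\pi_z+\frac1{k+1}.
\]
\end{lemma}

\begin{proof}
Number the labels in increasing order, and let $c_j=\pi_1+\dots+\pi_j$. The probability is
\[
\sum_j\pi_jc_j^k=\sum_j\pi_j(c_j^k-c_{j-1}^k)+\sum_j\pi_jc_{j-1}^k\le\max_j\pi_j+\int_0^1u^k\,du .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\emph{The tests.} Let $\pi(x)=g(x)/\norm{g(x)}_1$, taking $\pi(x)$ uniform if $g(x)=0$. For a tuple $\mathbf z=(z_0,\dots,z_k)\in[K]^{k+1}$, define the $[0,1]$-valued functions
\[
\pi_{\mathbf z}=\prod_{i=1}^k\pi_{z_i},\qquad a_{\mathbf z}=g^*_{z_0}\pi_{\mathbf z},\qquad b_{\mathbf z}=g_{z_0}\pi_{\mathbf z}.
\]
The function $a_{\mathbf z}$ is unknown, but $b_{\mathbf z}$ can be evaluated. Apply Theorem~\ref{thm:decomp} to each $b_{\mathbf z}$, with $\zeta=\eps/(MK^{k+1})$. The family $\mathcal T(g)$ consists of:
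\begin{itemize}
\item the constant tests $e_1,\dots,e_K$, and the test $x\mapsto e_{\dec(g(x))}$;
\item for each $\mathbf z$, the test $\pi_{\mathbf z}\chi_0\,e_{z_0}$;
\item for each $\mathbf z$, each piece $j\ge1$ of $b_{\mathbf z}$, and each orthonormal Hermite polynomial $H$ of degree at most $D$, the test $\pi_{\mathbf z}\chi_j\,(H\circ\xi_{w_j})\,e_{z_0}$.
\end{itemize}
Since $\chi_j^2\le w_j$, a test of the last kind has $\E_\gamma\norm\tau^2\le\E_\gamma[w_j(H\circ\xi_{w_j})^2]=Z(w_j)\le1$. The other tests are bounded by $1$. There are at most $(d+1)^D$ Hermite polynomials. As $1/\eta=O(k\log(1/\eps))$, each tuple has at most $\bar J=\zeta^{-1-4/\eta}=(KM)^{O(D)}$ pieces. This gives the claims on size and cost.

Let $\Theta=\max_{\tau\in\mathcal T(g)}|\E_\gamma\ip{\tau,g^*-g}|$. Note that $\ip{\pi_{\mathbf z}e_{z_0},g^*-g}=a_{\mathbf z}-b_{\mathbf z}$.

\medskip\noindent\emph{One tuple.} Fix $\mathbf z$, drop it from the notation, and let $C$ be any $k$-polyhedron. For $j\ge1$, apply Proposition~\ref{prop:major} to $\xi_{w_j}(C)$ and to the spread image of $\nu_{b\chi_j}$. Composing the resulting polynomial with $\xi_{w_j}$ gives $p_j\ge\one_C$ such that
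\[
\E_\gamma[b\chi_j(p_j-\one_C)]\le O(\eps)\,\E_\gamma b\chi_j .
\]
By Cauchy--Schwarz, $p_j$ is a combination of the functions $H\circ\xi_{w_j}$ whose coefficients have $\ell_1$ norm $O(3^D(d+1)^{D/2})=d^{O(D)}$. Since $a\chi_j\ge0$,
\[
\E_\gamma[(a-b)\chi_j\one_C]\le\E_\gamma[(a-b)\chi_jp_j]+\E_\gamma[b\chi_j(p_j-\one_C)]
\le d^{O(D)}\Theta+O(\eps)\,\E_\gamma b\chi_j .
\]
For the remainder, $\E_\gamma[(a-b)\chi_0\one_C]\le\E_\gamma a\chi_0\le2\zeta+\Theta$. Summing over the partition of unity,
\begin{equation}\label{eq:tuple}
\E_\gamma[a_{\mathbf z}\one_C]\le\E_\gamma[b_{\mathbf z}\one_C]+O(\eps)\,\E_\gamma b_{\mathbf z}+2\zeta+\bar J\,d^{O(D)}\Theta .
\end{equation}

\medskip\noindent\emph{All tuples.} Fix a linear classifier $f$. At each $x$, its scores and the tie-breaking rule define a total order $\succeq_x$ on $[K]$, whose top element is $f(x)$. The set $C_{\mathbf z}=\{x:\forall i,\ z_0\succeq_xz_i\}$ is a $k$-polyhedron, possibly empty, up to a $\gamma$-null set. At every $x$,
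\[
\sum_{\mathbf z}a_{\mathbf z}\one_{C_{\mathbf z}}\ge g^*_{f(x)},\qquad
\sum_{\mathbf z}b_{\mathbf z}\one_{C_{\mathbf z}}\le\max_zg_z+\frac{\norm g_1}{k+1},\qquad
\sum_{\mathbf z}b_{\mathbf z}=\norm g_1 .
\]
The first inequality keeps only the tuples with $z_0=f(x)$. The second is Lemma~\ref{lem:decoy}, multiplied by $\norm g_1$. Summing \eqref{eq:tuple} with $C=C_{\mathbf z}$ gives
\[
\E_\gamma\,g^*_{f(x)}\le\E_\gamma\max_zg_z+O(\eps)\,\E_\gamma\norm g_1+\frac{2\eps}M+(dKM)^{O(D)}\Theta .
\]
The tests of the first kind give $\E_\gamma\max_zg_z\le\E_\gamma\,g^*_{\dec(g(x))}+\Theta$ and $\E_\gamma\norm g_1\le1/M+K\Theta$. We substitute these bounds, multiply by $M$ and use \eqref{eq:linear}, to obtain
\[
\mathcal E(\dec\circ g)-\mathcal E(f)\le O(\eps)+(dKM)^{O(D)}\Theta .
\]
The tests depend on neither $f$ nor $\rho$. Taking the infimum of $\mathcal E(f)$ over $f$ ends the proof.
\end{proof}

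\section{Learning from the Tested Comparison Inequality}\label{sec:alg}

In this section, we turn Theorem~\ref{thm:comp} into a learning algorithm. If all the tests are small, the inequality certifies the current predictor. Otherwise, a large test is a descent direction for the quadratic error of the augmented problem. Algorithm~\ref{alg} repeats this alternative.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Parameter}{Parameters}
\Input{Samples from $\rho$.}
\Parameter{Step size $\beta=\eps/R$, with $R$ as in Theorem~\ref{thm:comp}.}
Initialize $g\leftarrow0$.\\
\For{$\lfloor\beta^{-2}\rfloor+1$ rounds}{
Construct $\mathcal T(g)$.\\
Using fresh samples, estimate $\E_\gamma\ip{\tau,g^*-g}$ to within $\beta$ for all $\tau\in\mathcal T(g)$.\\
\lIf{all estimates lie in $[-2\beta,2\beta]$}{\Return $\dec\circ g$}
Choose $\tau\in\pm\mathcal T(g)$ whose estimate exceeds $2\beta$.\\
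Replace $g(x)$ by the Euclidean projection of $g(x)+\beta\tau(x)$ onto $\mathcal S$.
}
\caption{Test and update.}\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Estimation.} By \eqref{eq:linear},
\[
\E_\gamma\ip{\tau,g^*-g}=\E_\rho\bigl[\ip{\tau(x),\varphi(y)}/M\bigr]-\E_\gamma\ip{\tau,g}.
\]
Both integrands have second moment at most $1$, because $\E_\gamma\norm\tau^2\le1$ and $\rho_{\mathcal X}\le M\gamma$. A median of means thus reaches accuracy $\beta$ from $O(\beta^{-2})$ samples, times a logarithmic factor for the confidence. We choose the failure probabilities so that all constructions and estimates succeed with probability at least $0.99$, and we work on this event.

\emph{Termination.} A test chosen for an update has $\E_\gamma\ip{\tau,g^*-g}\ge\beta$. Since $\mathcal S$ is convex and contains $g^*(x)$, the updated regressor $g^+$ satisfies
\[
\E_\gamma\norm{g^*-g^+}^2\le\E_\gamma\norm{g^*-g-\beta\tau}^2\le\E_\gamma\norm{g^*-g}^2-\beta^2 .
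\]
The initial error is at most $1$, so there are at most $\beta^{-2}$ updates and the algorithm returns. At that point every test is at most $3\beta$ in absolute value. Theorem~\ref{thm:comp} gives
\[
\mathcal E(\dec\circ g)\le\opt+O(\eps)+3R\beta=\opt+O(\eps).
\]

\emph{Cost.} The regressor is stored as its list of updates. Each test depends on the previous regressor only through its value at the same point $x$. Hence $g(x)$ is computed in one pass over the list, in time $\poly(R/\eps)$. The number of samples is also $\poly(R/\eps)$. The total time is $\poly(R/\eps)$ times the cost of the construction in Theorem~\ref{thm:comp}.

\emph{Small dimension.} If $d<k$, append independent standard Gaussian coordinates to each input. This does not increase $\opt$, and it costs a factor $k^{O(D)}=2^{\tilde O(1/\eps^2)}$. By Markov's inequality, fixing these coordinates at a random value increases the risk by at most $\eps$ with probability at least $\eps/2$. We try $O(1/\eps)$ values and keep the best on a validation sample.

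Dividing $\eps$ by an absolute constant completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

We close by examining the roles of $d$, of $K$ and of the loss in Theorem~\ref{thm:main}.

\subsection{Dependence on $d$}
\citet{dkpz} prove that, for $d$ large in terms of $\eps$, any SQ algorithm that learns halfspaces under $\gamma$ to risk $\opt+\eps$ has complexity $d^{\Omega(1/\eps^2)}$. The same bound holds for every $K\ge2$, by using only two of the labels. Our exponent $O(\eps^{-2}\log^3(1/\eps))$ matches it up to the logarithmic factor. \citet{dikz} prove an SQ lower bound of $d^{\Omega(K)}$ when $\eps\le K^{-C}$ for a large constant $C$. Theorem~\ref{thm:main} shows that an exponent growing with $K$ can only be necessary when $\eps$ shrinks with $K$.

\subsection{Dependence on $K$}
The number of classes enters through the $K^{k+1}$ tuples and the corresponding mass threshold $\zeta$. The window search is polynomial in $1/\zeta$ because both the dimension of the sampled subspace and the divergence from posterior to prior are linear in $\log(1/\zeta)$. Our proof gives the factor $(KM)^{\tilde O(\eps^{-13})}$. We have not optimized it, and the algorithm is not meant to be practical. We do not know whether the exponent of $K$ can be made independent of $\eps$, or whether the output can be made a linear classifier.

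\subsection{Comparison with ILE excess risk bounds}
The bounds of \citet{crr} and \citet{cgps} compete with the Bayes predictor, and they are small only when $g^*$ is well approximated. Theorem~\ref{thm:comp} competes with linear classifiers. In return, its right-hand side can be estimated, and it can be made small for every $g^*$.

The loss enters through the $\ell_1$ norm of its embedding. If $\varphi\ge0$ and $\norm{\varphi(y)}_1\le c$ for some $c\ge1$, rescaling gives Theorem~\ref{thm:main} with $\eps/c$ in place of $\eps$. The $0$--$1$ loss has $c=1$, so the dimension $K$ of its embedding does not affect the exponent of $d$. For losses that reward many outputs at once, such as the Hamming loss, $c$ grows with $K$, and our result does not give polynomial time.

\begin{thebibliography}{99}\small

\bibitem[Bazzi(2009)]{bazzi} L.~Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.}, 2009.

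\bibitem[Cantelobre et~al.(2020)]{cgps} T.~Cantelobre, B.~Guedj, M.~P\'erez-Ortiz, and J.~Shawe-Taylor. A PAC-Bayesian perspective on structured prediction with implicit loss embeddings. arXiv:2012.03780, 2020.

\bibitem[Casacuberta et~al.(2026)]{imit} S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

\bibitem[Chernozhukov et~al.(2017)]{cck} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

\bibitem[Ciliberto et~al.(2020)]{crr} C.~Ciliberto, L.~Rosasco, and A.~Rudi. A general framework for consistent structured prediction with implicit loss embeddings. \emph{JMLR}, 2020.

\bibitem[Diakonikolas et~al.(2010)]{dkn} I.~Diakonikolas, D.~Kane, and J.~Nelson. Bounded independence fools degree-2 threshold functions. \emph{FOCS}, 2010.

\bibitem[Diakonikolas et~al.(2018)]{dks} I.~Diakonikolas, D.~Kane, and A.~Stewart. Learning geometric concepts with nasty noise. \emph{STOC}, 2018.

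\bibitem[Diakonikolas et~al.(2021a)]{dkpz} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. \emph{COLT}, 2021. arXiv:2102.04401.

\bibitem[Diakonikolas et~al.(2021b)]{dkt} I.~Diakonikolas, D.~Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. \emph{NeurIPS}, 2021.

\bibitem[Diakonikolas et~al.(2024)]{dkktz} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. \emph{FOCS}, 2024. arXiv:2312.16616.

\bibitem[Diakonikolas et~al.(2025)]{dikz} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

\bibitem[Diakonikolas et~al.(2026a)]{dim} I.~Diakonikolas, G.~Iakovidis, and M.~Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

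\bibitem[Diakonikolas et~al.(2026b)]{dkm} I.~Diakonikolas, D.~Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

\bibitem[Diakonikolas et~al.(2026c)]{dikm} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.

\bibitem[Eldan(2018)]{eldan18} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 2018.

\bibitem[Eldan(2020)]{eldan20} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.

\bibitem[Gollakota et~al.(2023)]{gkk} A.~Gollakota, A.~Klivans, and P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.

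\bibitem[Gopalan et~al.(2023)]{ghkrw} P.~Gopalan, L.~Hu, M.~Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

\bibitem[Kalai et~al.(2008)]{kkms} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.

\bibitem[Klivans et~al.(2008)]{kos} A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

\bibitem[Klivans et~al.(2026)]{ksv} A.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178, 2026.

\bibitem[Nazarov(2003)]{naz} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.

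\bibitem[O'Donnell(2014)]{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pesenti et~al.(2026)]{psw} L.~Pesenti, L.~Slot, and M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

\bibitem[Razborov(2009)]{raz} A.~Razborov. A simple proof of Bazzi's theorem. \emph{ACM Trans. Comput. Theory}, 2009.

\bibitem[Tikhonov and Vasilyan(2026)]{tv} S.~Tikhonov and A.~Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

\bibitem[Trevisan et~al.(2009)]{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\end{thebibliography}
\end{document}
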